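# Interest Suppression under Poisson Requests Is Flow Scaling, up to a Tight ln L / ln ln L Bandwidth Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Named Data Networking (NDN) suppresses a request when another request for the same content is pending, so that one transmission can serve many users. The scaled Virtual Interest Packet framework imitates this by dividing virtual traffic by tunable constants, but its guarantees concern only the virtual plane. We ask which scaling the actual network supports. The setting is an arbitrary directed network with $L$ links, Poisson requests, and divisible objects, with coding allowed within each object.

We define a linear program whose flows are scaled by factors derived from the delay targets. The mean delays of every dynamic forwarding and caching policy are feasible for this program once caches are enlarged by a factor $1+o(1)$ and link capacities by a factor $(1+o(1))\ln L/\ln\ln L$. Conversely, given the request rates and fixed spare capacity, static caches and flows attain any feasible delays, up to an additive term independent of the catalog and the rates. The bandwidth factor is optimal for this program, including its leading constant, and its order is optimal even with symmetric links.

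We also show that, with symmetric links, suppression can be abandoned at a constant factor in bandwidth. It suffices to give each node as many extra cache slots as its mean number of pending entries.

**Keywords:** named data networking, interest suppression, forwarding, caching, delay region

## 1. Introduction

Named Data Networking [3] addresses content by name. A user sends Interest Packets, and any node that holds the content may answer with Data Packets. Each node records its unanswered Interests in a Pending Interest Table (PIT) and does not forward duplicates. The network therefore saves bandwidth in two ways: caches let past transmissions serve present requests, and suppression lets waiting requests share a future transmission.

The Virtual Interest Packet (VIP) framework [2] controls forwarding and caching jointly, through virtual queues that count all requests. To reflect suppression, Lai, Qiu, Bian, Cui and Yeh [1] divide the virtual arrivals at each node by a constant $\theta_n^k\ge1$. They prove throughput optimality in the resulting virtual plane and report lower delays in simulation. The constants are free parameters, however, and the virtual stability region grows without bound as they increase. This leaves open what the actual network can achieve, and whether any scaling describes it.

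Two difficulties stand in the way. First, stability is no longer the right criterion. With a finite catalog, cycling through all objects keeps delays finite at any request rate, so one must describe the achievable *delays*. Second, the amount of suppression depends on the policy. A policy can hold Interests back, steer Data past waiting users, and move cached copies toward them, on many time scales at once.

We address both difficulties for Poisson requests and divisible objects, with coding within objects but not across them.

- We identify the scaling. The admissible factors are those that shrink the mean backlog of an object to at most one request, and each link must carry the worst admissible scaled flow.
- The resulting linear program contains the delay vector of every policy, with one coordinate per node and object. This costs a factor $1+o(1)$ in storage and $(1+o(1))\ln L/\ln\ln L$ in bandwidth (Theorem 1).
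- Given the rates and spare capacity, a centralized algorithm with static caches attains every delay vector of the program, up to an additive path-traversal time (Theorem 2).
- The bandwidth factor of the program cannot be improved (Theorem 3).
- Suppression can be exchanged for storage. With symmetric capacities, one cache slot replaces one PIT entry at the same node, at a constant factor in bandwidth (Theorem 4).

Earlier analyses of suppression largely fix the routes. Ammar and Wong [6] treat a single broadcast channel. Li and Ioannidis [5] optimize cache networks whose queues merge identical responses along given paths. Dabirmoghaddam et al. [4] model trees of LRU caches and conclude numerically that caching supplies most of the benefit of aggregation. Theorem 4 gives a rigorous comparison of this kind for general policies. For Poisson requests, constant-factor results are known for aggregation on a tree [7] and with prescribed resources [8]. These minimize one scalar cost and involve neither route selection nor caches.

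In method, the closest results compare nonadaptive and adaptive solutions of one-shot covering problems. They include logarithmic bounds for universal set cover under random demand [9] and an $O(\log n/\log\log n)$ bound for affine policies in robust optimization [10]. Our use of duality with a concentration bound is in their spirit. Here the competing policy acts over an unbounded horizon and carries cache state. We also use network coding [11, 12], insensitive bandwidth sharing [13, 14], diamond graphs [15], moat packing [16] and filtering radii [17].

## 2. Network Model

The network is a directed graph with $N$ nodes and $L$ links. Link $e$ carries Data at a rate of at most $C_e>0$ objects per unit time, and $C_{\min}=\min_e C_e$. Interests travel in the reverse direction at no cost, and there is no propagation delay. The network is *symmetric* if every link has a reverse link of equal capacity.

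There are $K$ divisible objects of unit size. Object $k$ resides permanently at $src(k)$. In addition, node $u$ can store $M_u$ units. Requests for object $k$ arrive at node $n$ as independent Poisson processes of rates $\lambda_n^k$, and each comes from a new user who holds nothing. A *consumer* of $k$ is a node $n\ne src(k)$ with $\lambda_n^k>0$. Every consumer is reachable from the source.

A policy chooses transmissions and storage from past observations, possibly at random. It may delay Interests, use several paths, prefetch, replace cached content, and code within an object. We use the following notation.

- $Y_u^k(t)$ is the amount of object $k$ held at $u$ just before time $t$. Data waiting in buffers is included.
- $X_e^k[s,t]$ is the amount of object $k$ sent on link $e$ during $[s,t]$.
- $G_r(t)$ is the fraction of its object that request $r$ has received by age $t$.

For a node set $U$, let $\delta U$ be the set of links entering $U$. A vector evaluated at a set denotes the sum over that set.

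Our outer bounds use only two properties of a policy. The first is that content must come from somewhere. If request $r$ for object $k$ arrives at node $n$ at time $s$, then
$$G_r(t)\le \sum_{u\in U}Y_u^k(s)+\sum_{e\in\delta U}X_e^k[s,s+t]\qquad\text{whenever } n\in U,\ src(k)\notin U. \tag{1}$$
The second is that the policy does not anticipate requests, so Poisson arrivals see time averages (PASTA).

Our algorithm uses the standard fluid model of coding within an object [11, 12]. Suppose each cache $u$ holds a fixed amount $y_u^k$ of independently coded fragments. Suppose also that each link sends object $k$ at least as fast as the flow of *each single* pending request requires. Then a request is complete once its flow has delivered one unit, of which at most $y_u^k$ came from cache $u$.

The *delay* of request $r$ is $\int_0^\infty(1-G_r(t))\,dt$. This is the average delay of its chunks, and it is at most the completion time. Let $x_e^k$ be the long-run mean rate of object $k$ on link $e$, and let $y_u^k$ be the long-run mean of $Y_u^k$. Let $\pi_n^k$ be the long-run fraction of time during which node $n$ has an incomplete request for $k$ from one of its own users. Thus $\sum_k\pi_n^k$ is at most the mean number of objects in the PIT of $n$. We assume that these limits of expected time averages exist. Otherwise, the proofs apply along a subsequence of horizons.

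A positive vector $d=(d_n^k)$ is *achievable with $(C,M)$* if some policy respects these capacities and cache sizes and gives each pair $(n,k)$ mean delay at most $d_n^k$.

## 3. Scaled Flow Framework

A *plan* consists of cache contents $y_u^k\ge0$ and, for each consumer $n$ of each object $k$, a unit flow $f^{n,k}$ into $n$. At most $y_u^k$ of this flow originates at any node $u\neq src(k)$.

Fix delay targets $d$. By Little's law, $\lambda_n^kd_n^k$ is the backlog allowed to the pair $(n,k)$. Define the *scaled load* of object $k$ on link $e$ by
$$\ell_e^k=\max\Big\{\sum_n\frac{\lambda_n^kf_e^{n,k}}{\theta_n}\ :\ \theta_n\in[1,\infty],\ \ \sum_n\frac{\lambda_n^kd_n^k}{\theta_n}\le1\Big\}. \tag{2}$$
This is a linear program in the variables $1/\theta_n$, and duality gives
$$\ell_e^k=\min_{b\ge0}\Big\{b+\sum_n\lambda_n^k\big(f_e^{n,k}-d_n^k\,b\big)^+\Big\}. \tag{3}$$
In (3), a shared stream of rate $b$ supplies $d_n^kb$ units to every waiting request. Each request pays separately for the rest of its flow.

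The *scaled flow region* $\Gamma(C,M)$ is the set of positive vectors $d$ for which some plan satisfies
$$\sum_k\ell_e^k\le C_e\quad\text{for all }e,\qquad\sum_ky_u^k\le M_u\quad\text{for all }u.$$
By (3), membership in $\Gamma(C,M)$ is a linear feasibility problem of polynomial size.

**Theorem 1 (Outer Bound).** *Let $0<\varepsilon<1/2$ and $\beta,g>0$ satisfy*
$$L\cdot\min\Big\{\frac1{\beta\varepsilon g},\ \Big(\frac{\mathrm e}{\beta\varepsilon g}\Big)^{g}\Big\}\le\varepsilon. \tag{4}$$
*In the model of Section 2, if $d$ is achievable with $(C,M)$, then*
$$\beta d\in\Gamma\Big(\frac{1+g}{1-2\varepsilon}\,C,\ \frac{1}{1-2\varepsilon}\,M\Big).$$

*Proof.* See Appendix A. ∎

The main case is $\beta=1$, where no delay is lost. For large $L$, take $\varepsilon=1/\ln\ln L$. Condition (4) then holds for some $g=(1+o(1))\ln L/\ln\ln L$. The error terms depend only on $L$.

The scaling in (2) differs from that of [1] in three ways. It is attached to the origin of a request, it does not compound from hop to hop, and it is determined by the backlog. In particular, if the allowed backlog of an object is at most one, then $\theta\equiv1$ is admissible and the object receives no discount.

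## 4. Scaled Flow Control

We now turn a plan into a policy for the actual network. Let $d\in\Gamma(C',M)$, and suppose the actual capacities satisfy $C_e>C'_e$ for every $e$.

**Algorithm 1 (Static Forwarding and Caching).** Compute a plan for $d$ and remove cycles from its flows. Let $b_e^k$ attain the minimum in (3). For each class $i=(n,k)$, put
$$r_e^i=(f_e^i-d_ib_e^k)^+,\qquad c_e=C_e-\sum_kb_e^k.$$

**Caching.** Node $u$ permanently stores $y_u^k$ units of coded fragments of object $k$.

**Pacing.** Let $\mathbf m=(m_i)$ count the pending requests of each class. Let $\Phi(\mathbf m)$ be the coefficient of $\mathbf z^{\mathbf m}$ in
$$\Psi(\mathbf z)=\exp\Big(\sum_id_iz_i\Big)\prod_e\Big(1-\frac1{c_e}\sum_ir_e^iz_i\Big)^{-1}.$$
Each pending request of class $i$ proceeds at speed
$$\omega_i=\frac{\Phi(\mathbf m-\mathbf 1_i)}{m_i\,\Phi(\mathbf m)},$$
where $\mathbf 1_i$ is the $i$th unit vector.

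**Forwarding.** Such a request asks link $e$ for rate $\omega_if_e^i$. The link sends each object at the *largest* rate asked for it.

Suppression occurs in the last step, which takes a maximum in place of a sum. The pacing rule is the store-and-forward allocation [13].

**Theorem 2 (Achievability).** *In the fluid coding model, Algorithm 1 respects $C$ and $M$ at every instant. The mean completion time of class $(n,k)$ is at most*
$$d_n^k+\frac{N-1}{\min_e(C_e-C'_e)}.$$

*Proof.* See Appendix B. ∎

**Corollary 1.** *Let $d$ be achievable with $(C,M)$ by any policy. Given $d$ and the request rates, a linear program of polynomial size yields an instance of Algorithm 1 with either of the following guarantees, for all $(n,k)$ simultaneously. In the second row, $0<\varepsilon\le1/4$.*

| Link capacities | Cache sizes | Mean completion time at most |
|---|---|---|
| $(1+o(1))\dfrac{\ln L}{\ln\ln L}\,C$ | $(1+o(1))M$ | $d_n^k+\dfrac{N-1}{C_{\min}}$ |
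| $(1+7\varepsilon)C$ | $(1+4\varepsilon)M$ | $\dfrac{L}{\varepsilon^3}\,d_n^k+\dfrac{N-1}{\varepsilon C_{\min}}$ |

*Proof.* For the first row, apply Theorem 1 with $\beta=1$ and add spare capacity $C$. For the second, take $\beta=L/\varepsilon^3$ and $g=\varepsilon$, and add spare capacity $\varepsilon C$. Then apply Theorem 2. ∎

## 5. Worst-Case Evaluation

A plan fixes the route of a request without regard to who else is waiting. A dynamic policy can choose routes that exploit coincidences among requests. The next theorem shows that this advantage accounts for the whole factor in Theorem 1, even if the plan is allowed any constant multiple of the delay.

**Theorem 3 (Tightness).** *Fix $\beta\ge1$. There are two families of networks without caches, with $L\to\infty$ and with achievable delay vectors $d$, that have the following properties.*

1. *In the first family, $\beta d\in\Gamma(\gamma C,0)$ requires $\gamma\ge(1-o(1))\ln L/\ln\ln L$.*
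2. *The second family is symmetric, and $\beta d\in\Gamma(\gamma C,0)$ requires $\gamma\ge(\frac1{16}-o(1))\ln L/\ln\ln L$.*

*In both families, $d$ is achieved without coding.*

*Proof.* See Appendix C. ∎

We next compare suppression with caching. An *unscaled plan for $(C,M)$* is a plan that fits the cache sizes $M$ and satisfies
$$\sum_{n,k}\lambda_n^kf_e^{n,k}\le C_e\quad\text{for all }e.$$
Such a plan carries every request separately and needs no suppression.

**Theorem 4 (Exchange of Suppression for Storage).** *In the model of Section 2, the following hold.*

1. *If $d\in\Gamma(C,M)$, there is an unscaled plan for $(C,M+z)$, where $z\ge0$ and $\sum_uz_u\le\sum_{n,k}\lambda_n^kd_n^k$.*
2. *Suppose the network is symmetric, and some policy with finite mean delays respects $(C,M)$. Then there is an unscaled plan with capacities $41\,C$ and cache sizes $M_n+\sum_k\pi_n^k$.*

*Proof.* See Appendix D. ∎

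Part 1 and Theorem 1 together show that, in any network, the backlog of a policy can be replaced by an equal amount of well-placed storage, at the costs stated in Theorem 1. Appendix C shows that the factor $\ln L/\ln\ln L$ is necessary here too.

Part 2 removes that factor for symmetric networks and keeps the storage at the nodes where the entries were. The rate of one slot per entry cannot be lowered. Over a single link of vanishing capacity, a cyclic broadcast has finite delays with $\pi_n^k\le1$. An unscaled plan with any fixed multiple of that capacity must store almost the whole catalog. The comparison counts entries, and in bytes a cache slot is much larger than a PIT entry.

## 6. Conclusion

Under Poisson requests, Interest suppression is described by a flow scaling whose factors are set by the backlog. The description holds on every directed network, and its worst-case bandwidth gap is $(1+o(1))\ln L/\ln\ln L$. Our algorithm needs the request rates, central pacing, and coding within objects. A distributed implementation, and the effect of coding across objects, remain to be studied.

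## Appendix A: Proof of Theorem 1

Fix a policy that achieves $d$. Fix one object and omit its index. For a consumer $v$, call $U$ a *$v$-cut* if it contains $v$ but not the source. We claim that there are $b_e,r_e^v\ge0$ with
$$r^v(\delta U)+\beta d_v\,b(\delta U)\ge1-2\varepsilon-y(U)\qquad\text{for all $v$ and all $v$-cuts }U, \tag{5}$$
$$b_e+\sum_v\lambda_vr_e^v\le(1+g)\,x_e\qquad\text{for all }e. \tag{6}$$

The claim implies the theorem. Divide $y$, $b$ and $r$ by $1-2\varepsilon$. By (5) and the max-flow min-cut theorem, each consumer $v$ has a unit flow that draws at most $y_u$ from each cache and satisfies $f_e^v\le r_e^v+\beta d_vb_e$. By (3) and (6), the scaled load for the targets $\beta d$ is at most $(1+g)x_e/(1-2\varepsilon)$. Now sum over objects.

**The dual certificate.** Suppose that (5)–(6) has no solution. Farkas' lemma gives multipliers $\lambda_v\mu_v(U)\ge0$ for (5) and $p_e\ge0$ for (6). With $a_e^v=\sum_{U:\,e\in\delta U}\mu_v(U)$, they satisfy
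$$a_e^v\le p_e,\qquad\beta\sum_v\lambda_vd_va_e^v\le p_e, \tag{7}$$
$$\sum_{v,U}\lambda_v\mu_v(U)\big(1-2\varepsilon-y(U)\big)>(1+g)\sum_ep_ex_e. \tag{8}$$
We apply the same multipliers to the requests of the dynamic policy and contradict (8).

**Crowded requests.** Put $t_v=d_v/\varepsilon$. A request that arrives at $v$ at time $s$ has the *window* $(s,s+t_v]$ and the *weight* $a_e^v$ on link $e$. Let $Z_e(\tau)$ be the total weight on $e$ of the requests whose windows contain $\tau$. It depends only on arrivals before $\tau$, and not on the policy.

If $p_e=0$, then $Z_e=0$. Otherwise, by (7), $Z_e(\tau)/p_e$ is a Poisson sum of terms in $[0,1]$ with mean at most $1/(\beta\varepsilon)$. Therefore
$$\mathbb E\exp\big(\xi Z_e(\tau)/p_e\big)\le\exp\big((\mathrm e^{\xi}-1)/(\beta\varepsilon)\big)\qquad(\xi\ge0).$$
Use Markov's inequality directly, and also with $\xi=\ln(\beta\varepsilon g)$ when this is nonnegative. This gives
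$$\Pr\{Z_e(\tau)>gp_e\}\le\min\Big\{\frac1{\beta\varepsilon g},\Big(\frac{\mathrm e}{\beta\varepsilon g}\Big)^g\Big\}.$$
Call a request arriving at time $s$ *crowded* if $Z_e(s)>gp_e$ for some link $e$. By (4) and PASTA, the expected number of crowded requests at $v$ during $[0,T]$ is at most $\varepsilon\lambda_vT$.

At any time $\tau$, the uncrowded requests whose windows contain $\tau$ have total weight at most $(1+g)p_e$ on link $e$. To see this, consider the last of them to arrive. The windows of all the others contain its arrival time, so their total weight is at most $gp_e$. Its own weight is at most $p_e$.

**Charging.** For a request $r$ arriving at $v$ at time $s$, we have
$$\sum_U\mu_v(U)\Big(G_r(t_v)-\mathbf 1\{r\text{ crowded}\}-\sum_{u\in U}Y_u(s)\Big)\le\mathbf 1\{r\text{ uncrowded}\}\sum_ea_e^vX_e[s,s+t_v].$$
If $r$ is uncrowded, this follows from (1). If $r$ is crowded, the left side is nonpositive.

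Sum over the requests arriving in $[0,T]$. By the weight bound above, the right sides total at most
$$(1+g)\sum_ep_e\,X_e[0,\,T+\max_vt_v].$$
Since $G_r$ is nondecreasing, $1-G_r(t_v)$ is at most the delay of $r$ divided by $t_v$. Its long-run mean is therefore at most $\varepsilon$. By PASTA, the storage term has long-run mean $y(U)$. Take expectations, divide by $T$ and let $T\to\infty$. We obtain
$$\sum_{v,U}\lambda_v\mu_v(U)\big(1-2\varepsilon-y(U)\big)\le(1+g)\sum_ep_ex_e,$$
which contradicts (8). ∎

## Appendix B: Proof of Theorem 2

By (3),
$$c_e-\sum_i\lambda_ir_e^i\ge C_e-C'_e>0. \tag{9}$$
Hence $\Psi(\boldsymbol\lambda)<\infty$. Also $\Phi(\mathbf m)>0$ for all $\mathbf m\ge0$, because every $d_i$ is positive. Set $\Phi=0$ at all other arguments.

**Feasibility.** The series $(1-\sum_ir_e^iz_i/c_e)\Psi$ has nonnegative coefficients. Comparing coefficients gives
$$\sum_ir_e^i\,\Phi(\mathbf m-\mathbf 1_i)\le c_e\Phi(\mathbf m),\qquad\text{that is,}\qquad\sum_im_i\omega_ir_e^i\le c_e.$$
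The series $\partial_i\Psi-d_i\Psi$ also has nonnegative coefficients. Hence $m_i\Phi(\mathbf m)\ge d_i\Phi(\mathbf m-\mathbf 1_i)$, that is, $\omega_i\le1/d_i$.

A request of class $i=(n,k)$ therefore asks link $e$ for the rate
$$\omega_if_e^i\le\omega_i(r_e^i+d_ib_e^k)\le\omega_ir_e^i+b_e^k.$$
Take the maximum within each object and sum over objects. The total rate on $e$ is at most $\sum_kb_e^k+c_e=C_e$.

A request departs when the integral of its speed reaches one. It has then received exactly the flow $f^i$, which respects the cache contents, so it is complete.

**Delay.** We use the following insensitivity theorem [13, 14]. Suppose class $i$ has Poisson arrivals of rate $\lambda_i$ and independent, identically distributed job sizes of mean one. Suppose its jobs share the total speed $\Phi(\mathbf m-\mathbf 1_i)/\Phi(\mathbf m)$ equally. If $\sum_{\mathbf m}\Phi(\mathbf m)\boldsymbol\lambda^{\mathbf m}$ is finite, then the stationary law of $\mathbf m$ is proportional to $\Phi(\mathbf m)\boldsymbol\lambda^{\mathbf m}$, whatever the size distributions.

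The empty state is a regeneration point of positive stationary probability, so long-run means equal stationary means. By Little's law, the mean completion time of class $i$ is
$$\frac{\mathbb E\,m_i}{\lambda_i}=\partial_i\ln\Psi(\boldsymbol\lambda)=d_i+\sum_e\frac{r_e^i}{c_e-\sum_j\lambda_jr_e^j}.$$
An acyclic unit flow decomposes into simple paths, so $\sum_er_e^i\le\sum_ef_e^i\le N-1$. Now apply (9). ∎

## Appendix C: Proof of Theorem 3

**From average to instantaneous capacity.** Both constructions start from a schedule for one object that sends whole copies instantly along trees. Cut time into frames of length $\tau$. In both cases, the number of requests served in a frame is bounded by a variable $R$. The pairs consisting of $R$ and the frame's vector of link usage are i.i.d. over frames and have finite variance. Let $\tau x_e$ be the mean usage of link $e$.

Take $K$ independent objects and capacities $C_e\ge(1+\eta)Kx_e$ proportional to $K$, where $\eta>0$. Postpone the copies of each frame until the frame ends. Send the frames in order, with all copies of one frame streamed in parallel at a common speed. No storage is needed.

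A frame takes time $S=\max_e(\text{usage of }e)/C_e$. As $K\to\infty$, $S$ converges in mean square to a constant less than $\tau$. By Kingman's bound [18], the mean time a frame waits for earlier frames is at most
$$\frac{\operatorname{Var}S}{2(\tau-\mathbb ES)}\to0.$$
This wait is independent of the frame's own variables. Also, for each object, $\mathbb E[R(S-\tau)^+]\to0$ by the Cauchy–Schwarz inequality. Thus, for large $K$, respecting the capacities adds less than $3\tau$ to each mean delay.

**Part 1.** Let $j$ be large. Take one source and $\nu=\lceil j^2\ln j\rceil$ consumers, each requesting every object at rate $1/\nu$. For every set of $j$ consumers, add a hub with a link from the source and a link to each member. Then
$$L=(j+1)\binom{\nu}{j},\qquad\ln L=(1+o(1))\,j\ln j,\qquad j=(1+o(1))\frac{\ln L}{\ln\ln L}.$$

Use frames of length $\tau=j-j^{2/3}$. At the end of a frame, split its $R$ requests for an object into $\lceil R/j\rceil$ groups of at most $j$, in order of arrival. Serve each group through a uniformly chosen hub that covers it, sending the copy on all links of that hub.

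Since $R$ is Poisson with mean $\tau$, Chebyshev's inequality gives $\Pr\{R>j\}\to0$. The Cauchy–Schwarz inequality then gives $\mathbb E\lceil R/j\rceil=1+o(1)$. Take $C_e=(1+1/j)Kx_e$. The links leaving the source have total capacity $(1+o(1))K/j$, and $d_n^k=4j$ is achievable for large $K$.

Now consider a plan for $\beta d$. On the link into a hub, choose $\theta_n=1$ for the hub's members and $\theta_n=\infty$ for all other consumers. This is admissible in (2) for large $j$, since $4\beta j^2/\nu\le1$. Only members can receive flow through the hub, so the scaled load of this link equals its full flow. Summing over hubs and objects gives total load $K$. Hence $\gamma\ge(1-o(1))j$.

The same network proves the remark after Theorem 4. One unit of storage at a hub or consumer meets demand of rate at most $j/\nu$. Total storage $\beta\sum\lambda_n^kd_n^k=4\beta jK$ therefore removes only $o(K)$ from the load on the source links.

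**Part 2.** Let $h$ be large and $\Delta=\lceil h\ln h\rceil$. Start with one edge of level $0$, with the source at one end. For $j=1,\dots,h$, replace every edge of level $j-1$ by $\Delta$ parallel paths of two edges. The new edges and midpoints have level $j$. The final edges carry links in both directions. Thus $L=2(2\Delta)^h$ and $h=(1+o(1))\ln L/\ln\ln L$.

There are $2^{j-1}\Delta^j$ nodes of level $j$. Each requests every object at rate $\Delta^{-j}/2$.

For one object, send copies across the initial edge at the times of a Poisson process of rate one, and refine each route recursively. Every edge of level $j-1$ keeps a first-come queue of the requests at its $\Delta$ midpoints. A copy routed across this edge passes through the midpoint of the first queued request and serves that request. If the queue is empty, the copy uses a uniformly random midpoint.

Condition on the choices at coarser levels, the times of the copies, and the arrival times into the queues of the current level. The locations of the queued requests are still independent and uniform. By induction on the level, the copies therefore follow independent uniform routes, independent of their sending times.

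In particular, an edge of level $j-1$ is crossed at Poisson times of rate $\Delta^{-(j-1)}$, independently of its own requests. Those requests arrive at half this rate. Its queue is M/M/1, with mean delay $2\Delta^{j-1}$. Each copy serves at most $2^h$ requests, and each final edge carries rate $\Delta^{-h}$.

Give every link capacity $2K\Delta^{-h}$ and take $\tau=1/3$. For large $K$, the targets $d=3\Delta^{j-1}$ at level $j$ are achievable. The total capacity of all links is $4K2^h$.

Call the two subgraphs that replace the two original edges of a node its *region*. Each link lies in exactly one region of each level. On this link, choose $\theta=1$ for the corresponding $h$ nodes and $\theta=\infty$ for the others. For the targets $\beta d$, this is admissible for large $h$, because $3\beta h/(2\Delta)\le1$.

Every path from the source to a node of level $j$ uses at least $2^{h-j}$ links of that node's region. The total scaled load is therefore at least
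$$K\sum_{j=1}^h2^{j-1}\Delta^j\cdot\frac{\Delta^{-j}}2\cdot2^{h-j}=\frac{Kh2^h}{4}.$$
Hence $\gamma\ge h/16$. ∎

## Appendix D: Proof of Theorem 4

In both parts we fix one object, omit its index, and sum over objects at the end.

**Part 1.** Let $(y,f)$ be a plan for $d$. Let $b_e$ attain the minimum in (3), and put $r_e^v=(f_e^v-d_vb_e)^+$ and $Q=\sum_v\lambda_vd_v$.

We seek extra storage $z$ of total size at most $Q$, and flows with unscaled loads at most $\ell_e$. By the separating hyperplane theorem, it suffices to prove the following. For all link prices $p_e\ge0$ and every storage price $q\ge0$, some choice of $z$ and flows costs at most $\sum_ep_e\ell_e+qQ$. The case $q=0$ is trivial, so let $q>0$.

Let $\operatorname{dist}(u,v)$ be the directed distance under $p$. By linear programming duality, the least cost equals the maximum of
$$\sum_v\lambda_v\Big(\alpha_v-\sum_{u\ne src}y_u\big(\alpha_v-\operatorname{dist}(u,v)\big)^+\Big) \tag{10}$$
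over the vectors $\alpha$ with $\alpha_v\le\operatorname{dist}(src,v)$ and
$$\sum_v\lambda_v\big(\alpha_v-\operatorname{dist}(u,v)\big)^+\le q\qquad(u\ne src). \tag{11}$$

Fix such an $\alpha$, and let $\sigma_v=(\alpha_v-qd_v)^+$. For $0\le s<\sigma_v$, the set $U=\{u:\operatorname{dist}(u,v)\le s\}$ excludes the source. Hence $1\le y(U)+f^v(\delta U)$. A link $e$ with head $u_e$ enters $U$ for a set of radii of length at most $p_e$, and only if $\operatorname{dist}(u_e,v)<\sigma_v$. Integrating over $s$ gives
$$\alpha_v-qd_v\le\sum_{u\ne src}y_u\big(\alpha_v-\operatorname{dist}(u,v)\big)^++\sum_{e:\ \operatorname{dist}(u_e,v)<\sigma_v}p_e\,(r_e^v+d_vb_e).$$

Multiply by $\lambda_v$ and sum over $v$. Whenever $\operatorname{dist}(u_e,v)<\sigma_v$, we have $u_e\ne src$ and $d_v<(\alpha_v-\operatorname{dist}(u_e,v))/q$. By (11), the total coefficient of $p_eb_e$ is therefore at most one. So (10) is at most
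$$qQ+\sum_ep_e\Big(b_e+\sum_v\lambda_vr_e^v\Big)=qQ+\sum_ep_e\ell_e,$$
as required.

**Part 2.** Put $h_u=y_u+\pi_u$ for $u\ne src$, and $h_{src}=1$. Regard each pair of opposite links as one edge. We find flows that draw at most $h_u$ from each node $u$, and whose total load on each edge is at most $41/2$ times that of the policy. This suffices, since the policy's load on an edge, summed over objects, is at most twice the capacity of either link.

Give the edges lengths $w_e\ge0$, and view each edge as a segment of that length. Let $B(v,s)$ be the set of nodes within distance $s$ of $v$. Let $W=\sum_ew_ex_e$, summed over all links. Gathering one unit at $v$ from the nearest holders first costs
$$D_v=\int_0^\infty\big(1-h(B(v,s))\big)^+ds.$$
By separation, it suffices to prove $\sum_v\lambda_vD_v\le\frac{41}2W$ for every $w$.

**Claim.** *Suppose each consumer $v$ has an interval $S_v$ of radii. For $s\in S_v$, let $A(v,s)\supseteq B(v,s)$ be a node set with $h(A(v,s))<1$, piecewise constant in $s$. Assume that:*

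> $(*)$ *If a point of an edge is at distance $s\in S_v$ from $v$ and at distance $s'\in S_{v'}$ from $v'$, then $v'\in A(v,s)$.*

*Then*
$$\sum_v\lambda_v\int_{S_v}\big(1-h(A(v,s))\big)\,ds\le W.$$

*Proof of the claim.* Fix $t>0$. For a request $r$ at $v$ and a radius $s\in S_v$, call $(r,s)$ *free* if no node of $A(v,s)$ has an incomplete request when $r$ arrives. Let $I_r(s)$ be the amount that enters $B(v,s)$ while $r$ is incomplete and of age at most $t$. Let $H_r(s)$ be the storage in $A(v,s)$ plus the number of its nodes with an incomplete request, both taken just before $r$ arrives.

The set $A(v,s)$ excludes the source. By (1),
$$\mathbf 1\{(r,s)\text{ free}\}\,I_r(s)\ge G_r(t)-H_r(s), \tag{12}$$
where the right side is nonpositive if the pair is not free.

If a link $(a,b)$ enters $B(v,s)$, associate with $(r,s)$ the point of that edge lying $s-\operatorname{dist}(v,b)$ along it from $b$. This point is at distance $s$ from $v$, and the association preserves length. At any instant, a point is associated with at most one free pair whose request is incomplete. Otherwise, by $(*)$, the later of two such requests would have found the earlier one in its set $A$.

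Integrate (12) over $S_v$ and sum over the requests arriving in $[0,T]$. By the previous paragraph, the left sides total at most $\sum_ew_eX_e[0,T+t]$. By PASTA, $H_r(s)$ has long-run mean $h(A(v,s))$. The long-run mean of $G_r(t)$ tends to one as $t\to\infty$, because mean delays are finite. Take expectations, divide by $T$, and let first $T$ and then $t$ tend to infinity. This proves the claim.

Let $\rho_v$ be the least radius with $h(B(v,\rho_v))>1/2$. The triangle inequality gives $\rho_{v'}\le\rho_v+\operatorname{dist}(v,v')$. We apply the claim twice, writing $\kappa=\operatorname{dist}(v,v')$ when checking $(*)$.

*Small radii.* Take $S_v=[0,\rho_v/3)$ and $A(v,s)=\{u:\operatorname{dist}(u,v)<\rho_v\}$. Then $h(A(v,s))\le1/2$. In the situation of $(*)$,
$$\kappa\le s+s'<\frac{\rho_v+\rho_{v'}}3\le\frac{2\rho_v+\kappa}3,$$
so $\kappa<\rho_v$. Thus $(*)$ holds, and the claim gives
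$$\sum_v\lambda_v\rho_v\le6W. \tag{13}$$

*Large radii.* Take $A(v,s)=B(v,5s/2)$ and $S_v=\{s\ge2\rho_v: h(A(v,s))<1\}$. To check $(*)$, it suffices to show $\kappa\le2\min(s,s')$. By symmetry, assume $s\ge s'$.

Both $B(v,\rho_v)$ and $B(v',\rho_{v'})$ lie in $B(v,5s/2)$. Each has mass greater than $1/2$, while the large ball has mass less than $1$. They therefore intersect, and
$$\kappa\le\rho_v+\rho_{v'}\le\frac{s+s'}2.$$
Together with $s\le s'+\kappa$, this gives $\kappa\le2s'$. The claim and a change of variable now yield
$$\sum_v\lambda_v\int_{5\rho_v}^\infty\big(1-h(B(v,s))\big)^+ds\le\tfrac52W. \tag{14}$$

Finally, the integrand of $D_v$ is at most $1$ on $[0,\rho_v)$ and at most $1/2$ on $[\rho_v,5\rho_v]$. This range contributes at most $3\rho_v$. By (13) and (14),
$$\sum_v\lambda_vD_v\le18W+\tfrac52W=\tfrac{41}2W.\qquad∎$$
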